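# Near-optimal private power methods for every adjacency notion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private power method computes leading eigenvectors from noisy matrix products, so it can run without a trusted curator. Existing analyses each treat one notion of adjacency. We study an arbitrary set $\mathcal C$ of protected updates. To a subspace with orthonormal basis $U$ we attach a coherence $\mu(U)$: the size of the smallest Gaussian noise that hides $(I-UU^\top)CU$ for all $C\in\mathcal C$. First, we show that near every $U$, and for all large eigengaps, every private algorithm has Frobenius error $\tilde\Omega(\mu(U)/(\epsilon\cdot\mathrm{gap}))$. Second, we give a decentralized power method that attains the worst case of this bound for every $\mathcal C$. Third, given the location of the eigengap, we attain the bound at the unknown eigenspace itself, up to an additive term. For $N$ updates of unit Frobenius norm and target rank $k$, this term is $O(k+\sqrt{k\log N})$ in every dimension. For the adjacency of Nicolas et al., the result is optimal up to logarithms at every eigenspace. It also replaces the largest leverage score in the best known Frobenius guarantee by the average of the $k$ largest.

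## 1 Introduction

The randomized power method accesses a matrix only through products with thin blocks of vectors. When the matrix is a sum of contributions from many users, as in a recommender system, each product is a sum as well. The users can therefore compute it with Secure Aggregation and add the noise that Differential Privacy (DP) requires.

Hardt and Roth [2], Hardt and Price [3] and Balcan et al. [4] analyzed this method when one matrix entry is protected. They showed that the error is governed by the coherence of the eigenvectors. Nicolas et al. [1] observed that one user–item interaction changes many entries. They enlarged the adjacency notion, sharpened the sensitivity of one product, and decentralized the method. With a trusted curator, d'Orsi and Novikov [6] obtained a bound involving only the top $k$ eigenvectors. Other works protect a data row [5, 7, 8] or a perturbation of unit spectral norm [2, 3].

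These results leave three gaps. First, each new adjacency needs its own analysis and its own definition of coherence. Second, the noise is isotropic and calibrated to one number, although the possible changes of a product may occupy few directions. Third, for a general adjacency there is no benchmark that says when a sensitivity analysis can no longer be improved.

For *linear* queries such a benchmark exists. Gaussian noise shaped like a smallest ellipsoid around the possible changes is nearly optimal [10, 11, 12]. If the eigenvectors $U$ were public, this theory would give the cost of releasing $AU$. We ask whether privately *finding* $U$ costs more than this one product.

### 1.1 Contributions

Let $g$ be the eigengap, and let $U_k$ contain the top $k$ eigenvectors. Our main result (Corollary 4.2) is a decentralized protocol, for any adjacency, with error
$$\|(I-XX^\top)U_k\|_F=\tilde O\!\left(\frac{\mu(U_k)+\min\{\sqrt k\,w_k,\ \max_U\mu(U)\}}{\epsilon\,g}\right).$$
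Here $w_k$ is the sensitivity of a product with an $n\times k$ standard Gaussian matrix.

- **A lower bound at every eigenspace.** The term $\mu(U_k)$ is necessary for every adjacency and every $U_k$, even with a curator (Theorem 3.2).
- **The optimal worst-case coefficient for every adjacency.** A power method with complex, anisotropic noise has error $\tilde O(\max_U\mu(U)/(\epsilon g))$, with no further assumption on the updates (Theorem 3.3).
- **An eigenspace-dependent bound.** A projected iteration pays only for the true eigenspace and for a random start (Theorem 4.1). Protocols based on noisy sums cannot avoid the second cost in general (Proposition 5.2).
- **Sharper bounds in concrete models.** These include the adjacency of [1] and weighted graphs with public topology (Section 6).

Section 2 fixes notation and reviews earlier bounds. Sections 3 and 4 state the main results, Section 5 decentralizes them, and Section 6 compares them with earlier work. Proofs are in Appendix A.

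## 2 Background Material and Related Work

**Notation.** The input $A\in\mathbb R^{n\times n}$ is positive semi-definite (PSD), with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. A *frame* is a matrix with orthonormal columns, and $U_k$ is the frame of the top $k$ eigenvectors. For a real frame $X$, put
$$\operatorname{err}(X)=\|(I-XX^\top)U_k\|_F .$$
When $X$ has $k$ columns, this equals $\|XX^\top-U_kU_k^\top\|_F/\sqrt2$, which is a metric on subspaces.

**Complex matrices.** We identify $\mathbb C^{n\times p}$ with the real Euclidean space $\mathbb R^{n\times2p}$ through $X\mapsto[\operatorname{Re}X,\operatorname{Im}X]$. Thus $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. Covariances and standard Gaussians refer to this real structure. We write $\Pi_K$ for the Euclidean projection onto a closed convex set $K$.

**Gaussian random matrices.** We use two standard facts [14].

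- **(G1)** If $F$ is $B$-Lipschitz and $G$ is standard Gaussian, then $\Pr[F(G)>\mathbb EF(G)+Bt]\le e^{-t^2/2}$.
- **(G2)** The singular values of a real $q\times N$ standard Gaussian matrix, $q\le N$, lie within $\sqrt q+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

### 2.1 Differential privacy

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(A)\in S]\le e^\epsilon\Pr[\mathcal M(A')\in S]+\delta$ for all adjacent $A,A'$ and all events $S$. It is $\rho$-zCDP if the Rényi divergence of each order $\alpha>1$ between the two outputs is at most $\rho\alpha$.

The parameter $\rho$ adds under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP [13]. Hence $\rho=\epsilon^2/(8\log(1/\delta))$ gives $(\epsilon,\delta)$-DP whenever $\epsilon\le2\log(1/\delta)$. We state upper bounds in terms of $\rho$.

### 2.2 Existing convergence bounds

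Nicolas et al. [1] protect the updates
$$\mathcal C_{\rm row}=\Big\{C=C^\top:\ \textstyle\sum_i\|C_{i:}\|_1^2\le1\Big\}.$$
They prove that $\|CX\|_F\le\max_j\|X_{j:}\|_2$ on this set, and add isotropic noise at that scale. Their a priori bound, like those of [3, 4], involves all eigenvectors of $A$.

Let $\pi_1\ge\dots\ge\pi_n$ be the squared row norms of $U_k$, called its leverage scores. For an adjacency that contains $\mathcal C_{\rm row}$, the centralized algorithm of [6] has spectral-norm error $\tilde O(\sqrt{n\pi_1}/(\epsilon(\lambda_k-\lambda_{k+1})))$.

The row-level results [7, 8] use a coherence of the data rows themselves and are not comparable with ours. Yun and Dudeja [15] note that the exponential mechanism produces anisotropic noise. That anisotropy comes from the spectrum, whereas ours comes from the adjacency.

## 3 Proposed Convergence Bounds for an Arbitrary Adjacency

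**Adjacency notion.** Fix a public compact set $\mathcal C=-\mathcal C$ of real symmetric matrices, with $\Delta=\max_{C\in\mathcal C}\|C\|_F>0$. Two inputs are adjacent if their difference lies in $\mathcal C$. We write $\mathcal CX=\{CX:C\in\mathcal C\}$.

**Sensitivity.** A PSD operator $\Sigma$ on a Euclidean space *covers* a set $S$ if $\langle s,y\rangle^2\le\langle y,\Sigma y\rangle$ for all $s\in S$ and all $y$. Following [10, 11, 12], define
$$\gamma(S)=\min\{\sqrt{\operatorname{tr}\Sigma}:\ \Sigma\text{ covers }S\}.$$
For linear maps $T$ and Minkowski sums,
$$\gamma(TS)\le\|T\|\gamma(S),\qquad \gamma(S+S')\le\gamma(S)+\gamma(S'),\qquad \gamma(S)\le\sqrt{\dim\operatorname{span}S}\,\max_{s\in S}\|s\|. \tag{1}$$
These follow from the covers $T\Sigma T^\top$, then $\Sigma/t+\Sigma'/(1-t)$ with the best $t\in(0,1)$, and finally a multiple of a projector.

**Definition.** For a real $n\times k$ frame $U$ and $G\sim\mathcal N(0,1)^{n\times k}$, let
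$$\mu(U)=\gamma\big((I-UU^\top)\,\mathcal CU\big),\qquad \bar\mu_k=\max_U\mu(U),\qquad w_k^2=\mathbb E\max_{C\in\mathcal C}\|CG\|_F^2 .$$

Exchanging the expectation and the maximum gives $w_k\ge\sqrt k\Delta$. Therefore (1) yields
$$\gamma(\mathcal CU)\le\mu(U)+k\Delta\le\mu(U)+\sqrt k\,w_k. \tag{2}$$

**Privacy.** Both of our algorithms have the following form.

**Lemma 3.1.** *Suppose a protocol accesses $A$ through at most $L$ releases $f_t(A)+\mathcal N(0,\sigma^2\Sigma_t)$, with $\sigma^2=L/(2\rho)$. Suppose that $f_t$ is linear, that $\Sigma_t$ covers $f_t(\mathcal C)$, and that both are determined by earlier releases and public randomness. Then the transcript is $\rho$-zCDP.*

**Lower bound.**

**Theorem 3.2 (Lower bound at every eigenspace).** *Let $\epsilon\le1$ and $\delta\le\epsilon/10$. Let $U$ be a real $n\times k$ frame with $\mu(U)>0$, and let $g\ge c_0n^5\Delta^2/(\epsilon\mu(U))$ for an absolute constant $c_0$. For every $(\epsilon,\delta)$-DP algorithm that outputs a real $n\times k$ frame $X$, there is a PSD input*
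$$A=g(I+UU^\top)+H,\qquad\|H\|_F\le n^2\Delta/\epsilon\le g/4,$$
*on which, with probability more than $1/8$,*
$$\operatorname{err}(X)\ge\frac{\mu(U)}{30\,\epsilon\,g\log_2n}.$$

The algorithm may know $U$ and $g$. As $g$ grows, the top eigenspace of $A$ tends to that spanned by $U$, and the eigengap is $(1+o(1))g$. So consider any guarantee $\operatorname{err}(X)\le c(U_k)/(\epsilon(\lambda_k-\lambda_{k+1}))$ that holds with probability $0.9$, where $c$ is a continuous function of the subspace. It must satisfy $c(U)\ge\mu(U)/(30\log_2n)$ at every $U$. This is the sense in which we call a bound optimal.

**Worst-case convergence bound.** The analyses in [1, 3, 4] need the noise along $U_k$ to be much smaller than the total noise. Optimally shaped noise may lie entirely along $U_k$, and its shape depends on the iterate.

We handle this by iterating over $\mathbb C$ with noise whose law is invariant under multiplication by $e^{i\phi}$. The logarithm of the modulus of a polynomial is subharmonic. Adding such noise to $Y$ therefore cannot decrease $\mathbb E\log|\det U_k^\top Y|$, whatever its covariance. Determinant and logarithmic potentials appear in [16, 9]. Complex noise was used for private PCA in [17], for a different purpose.

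From now on, $\Lambda\ge\lambda_1$ and $0<g\le\Lambda$ are public, $\beta\in(0,1/2)$ is a tolerance, and
$$\ell=\log\frac{n\Lambda}{g\beta}.$$
The notation $\tilde O$ hides powers of $\ell$ and $\log(1/\delta)$, and an additive $O(\beta)$. The constants $c_1,c_2$ are absolute and sufficiently large. Write $C^0=C-\frac{\operatorname{tr}C}{n}I$ and $\mathcal C^0=\{C^0:C\in\mathcal C\}$.

> **Algorithm 1: Private power method with complex shaped noise**
>
> **Initialization.** Let $X$ be any $n\times k$ frame. Set $\tau=g/(2\Lambda)$, $L=\lceil c_1\ell^2/\tau\rceil$, $\sigma^2=L/(2\rho)$ and $\zeta=\beta^2\tau/n^2$.
>
> **Repeat $L$ times:**
> 1. Find a cover $\Sigma$ of $\mathcal C^0X$ with minimum trace. Independently draw $Z,Z'\sim\mathcal N(0,\Sigma)$ and a standard Gaussian $G\in\mathbb C^{n\times k}$.
> 2. Set $Y=X+\frac1{2\Lambda}\big(A^0X+\sigma Z+i\sigma Z'\big)+\zeta G$.
> 3. Replace $X$ by the $Q$ factor of the QR decomposition of $Y$.
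>
> **Output.** The top $k$ eigenvectors $\hat X$ of $\operatorname{Re}(XX^*)$.

**Theorem 3.3 (Worst-case bound).** *Algorithm 1 is $\rho$-zCDP. If $k\le n/2$ and $\lambda_k-\lambda_{k+1}\ge g$, then*
$$\big(\mathbb E\operatorname{err}(\hat X)^2\big)^{1/2}=O\!\left(\frac{\ell^{3/2}\,\bar\mu_k}{\sqrt\rho\,g}+\beta\right).$$

Together with Theorem 3.2, this identifies the best worst-case coefficient of $1/(\epsilon g)$ as $\bar\mu_k$, up to logarithms, for every adjacency.

## 4 Proposed Eigenspace-Dependent Convergence Bound

We now replace $\bar\mu_k$ by $\mu(U_k)$. As in [1, 4], we allow an intermediate rank $q$.

**Assumption A.** We have $k\le q<n$, and a public $\theta\ge0$ satisfies $\lambda_{q+1}\le\theta$ and $\lambda_k\ge\theta+g$.

The difficulty is that the iterates can be much more sensitive than $U_k$. For example, $A$ can map earlier noise to a highly coherent vector. We therefore project each query onto a set
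$$K(\nu,r)=\big\{V\in\mathbb C^{n\times p}:\ \Sigma+r^2I\text{ covers }\mathcal CV\text{ for some }\Sigma\succeq0\text{ with }\operatorname{tr}\Sigma\le\nu^2\big\}.$$
We call $\Sigma$ a *witness* for $V$, and use the one of least Frobenius norm. The covering constraint is jointly convex in $(V,\Sigma)$. So $K(\nu,r)$ is closed, convex and symmetric, and $3K(\nu,r)=K(3\nu,3r)$. The witness pays for the unknown eigenspace. The isotropic part pays for what remains of the random start.

Projection is nonlinear, so we need every other step to be non-expansive. This excludes both QR normalization and amplification of the top eigenvalues. We remove the *low* eigenvalues instead. The iterate $X$ is weakly coupled to a second block $W$, which oscillates at frequency $\lambda-b$ in the eigendirection of $\lambda$. Components with $\lambda\approx b$ resonate and move into $W$, which is then discarded. We sweep $b$ over $[0,\theta]$.

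This two-block filter is analogous to those of quantum signal processing [18]. The oscillation is computed by the extragradient method [19, 20]. Truncating iterates to preserve incoherence is familiar from matrix completion [21].

> **Algorithm 2: Projected private power method**
>
> **Input.** $q,\Lambda,\theta,g,\rho,\beta$ and a coherence bound $\hat\mu$.
>
> **Parameters.** Set $m=\lceil c_2\ell\rceil$, $D=2\cdot10^4m$, $p=qm$, $h=1/(D\Lambda)$, $L=mD^3\Lambda/g$ and $\sigma^2=L/(2\rho)$. Set $\nu=6\sqrt p\,\hat\mu$, $\omega_a=0.995^a$ and $r_a=8w_q\sqrt{m\omega_a}$. For integers $j\ge D$, set
> $$d_j=g(j/D)^3,\quad b_j=\theta+g-d_j,\quad T_j=\Big\lfloor\frac1{4h(d_{j+1}-d_j)}\Big\rfloor .$$
>
> **Initialization.** Draw a standard Gaussian $X\in\mathbb C^{n\times p}$.
>
> **For** each sweep $a=0,\dots,m-1$, and each $j\ge D$ with $b_j\ge0$, set $K=K(\nu,r_a)$, $\alpha=1/(4T_j)$ and $W=0$. Then repeat $T_j$ times:
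> 1. $(X,V)\leftarrow\big(X\cos\alpha-W\sin\alpha,\ \Pi_K(X\sin\alpha+W\cos\alpha)\big)$.
> 2. $V'\leftarrow\Pi_{3K}\big(V+ih\operatorname{Prod}(V)\big)$.
> 3. $W\leftarrow\Pi_K\big(V+ih\operatorname{Prod}(V')\big)$.
>
> Here $\operatorname{Prod}(V)=(A-b_jI)V+\sigma(Z+3r_aG)$. Each call draws a fresh standard Gaussian $G$ and a fresh $Z\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is the witness for $V\in3K$.
>
> **Output.** The top $q$ left singular vectors $\hat X$ of $[\operatorname{Re}X,\operatorname{Im}X]$.

**Theorem 4.1 (Eigenspace-dependent bound).** *Algorithm 2 is $\rho$-zCDP and uses $O(\ell^4\Lambda/g)$ products. Under Assumption A, if $\hat\mu\ge\mu(U_q)+\sqrt q\,w_q$, then*
$$\big(\mathbb E\operatorname{err}(\hat X)^2\big)^{1/2}=O\!\left(\frac{\ell^{7/2}\,\hat\mu}{\sqrt\rho\,g}+\beta\right).$$

The coherence need not be known in advance.

**Corollary 4.2 (Main result).** *Let $k\le n/2$, and let Assumption A hold with $q=k$. There is a $\rho$-zCDP protocol, given no information about $U_k$, whose output $\hat X\in\mathbb R^{n\times k}$ satisfies, with probability at least $0.9$,*
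$$\operatorname{err}(\hat X)=O\!\left(\ell^{9/2}\,\frac{\mu(U_k)+\min\{\sqrt k\,w_k,\ \bar\mu_k\}}{\sqrt\rho\,g}+\beta\right).$$

A curator can obtain the bound with additive term $\sqrt k\,w_k$ without being given $\Lambda$, $\theta$ or $g$. By Weyl's inequality, $\lambda_1,\lambda_k,\lambda_{k+1}$ can be released with error $O(\Delta/\sqrt\rho)$. This supplies valid parameters unless the eigengap is itself $O(\Delta/\sqrt\rho)$. In that case the bound is trivial, since $\operatorname{err}\le\sqrt k$.

## 5 Decentralized version

We use the model of [1]. Client $u$ holds $A^{(u)}$, and $A=\sum_{u=1}^sA^{(u)}$. All parties follow the protocol, and Secure Aggregation reveals only sums.

**Theorem 5.1.** *Theorems 3.3 and 4.1 and Corollary 4.2 hold in this model, with privacy for the whole sequence of aggregates.*

Indeed, $f_t$ and $\Sigma_t$ are public. Client $u$ submits $f_t(A^{(u)})+\mathcal N(0,\sigma^2\Sigma_t/s)$, and the sum has exactly the centralized law.

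### 5.1 Communication and computation costs

| | Rounds | Numbers uploaded per client and round |
|---|---|---|
| Algorithm 1 | $O(\ell^2\Lambda/g)$ | $O(nk)$ |
| Algorithm 2 | $O(\ell^4\Lambda/g)$ | $O(nq\ell)$ |
| Corollary 4.2 | $O(\ell^4\Lambda/g)$ | $O(nk\ell\log n)$ |

Covers and projections involve only public quantities. For finite $\mathcal C$ they are semidefinite programs of size polynomial in $n$, $\ell$ and $|\mathcal C|$. We treat their solutions as exact.

### 5.2 Necessity of the additive term

**Proposition 5.2.** *Let $n\ge2$ and let $\mathcal C$ be the set of diagonal sign matrices, so that $\mu(e_i)=0$ and $w_1=\sqrt n$. Let $g\le\sqrt{n/(8\rho)}$. For every protocol of the form in Lemma 3.1 that outputs a unit vector, there is an input $ge_ie_i^\top$ on which the error is at least $1/\sqrt2$ with probability at least $1/4$.*

A curator solves these instances with $g=O(\log(n)/\epsilon)$, by applying the exponential mechanism to the diagonal. Thus noisy sums match the curator's worst-case coefficient for every adjacency, but they can lose polynomially on particular families of inputs.

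## 6 Comparison of the proposed bounds

**Proposition 6.1.**

1. *If $\mathcal C$ lies in the convex hull of $N$ of its elements, then $w_k=O(\Delta\sqrt{k+\log N})$.*
2. *For $\mathcal C_{\rm row}$ and $k\le n/2$, we have $w_k=O(\sqrt{k+\log n})$. Every frame $U$ with leverage scores $\pi_1\ge\pi_2\ge\cdots$ satisfies*
$$k/3\le\mu(U)\le\sqrt{2n(\pi_1+\dots+\pi_k)}.$$
3. *If $\mathcal C=\{\pm(e_ie_j^\top+e_je_i^\top):ij\in E\}$ for a public graph with edge set $E$, then $w_1=O(\sqrt{\log n})$ and $\mu(u)^2\le2\sum_i\max_{j:\,ij\in E}u_j^2$.*

**Recommender systems.** By part 2, the additive term for $\mathcal C_{\rm row}$ is $O(\sqrt{\log n}\,\mu(U_k))$. Corollary 4.2 is therefore optimal up to logarithms at *every* eigenspace in the model of [1].

The table lists the coefficient of $1/(\epsilon g)$ in the Frobenius error, without logarithms. The earlier bounds are stated in spectral norm, and we multiply them by $\sqrt k$.

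| Method | Coefficient | Needs a curator |
|---|---|---|
| Input perturbation [5] | $\sqrt{nk}$ | no |
| Power method [1], $2k$ columns | $\sqrt{nk\lambda_k/g}\,\min\{1,\sqrt k\,\lVert U_n\rVert_{\max}\}$ | no |
| d'Orsi and Novikov [6] | $\sqrt{nk\pi_1}$ | yes |
| Corollary 4.2 | $\mu(U_k)\le\sqrt{2n(\pi_1+\dots+\pi_k)}$ | no, given $\theta$ |

Suppose one very popular item has constant leverage, the others have leverage $O(k/n)$, and $k\le\sqrt n$. The earlier coefficients are then of order at least $\sqrt{nk}$, and ours is $O(\sqrt n)$.

**User-level privacy.** Suppose each user contributes $vv^\top$, where $v$ belongs to a finite set $\mathcal X$ of unit vectors. By part 1, the additive term is $O(k+\sqrt{k\log|\mathcal X|})$. For the item–item matrix of [1] with at most $d$ interactions per user, $\log|\mathcal X|\le d\log(n+1)$.

**Graphs with public topology.** Join $i\ne j$ when $|i-j|\le\sqrt n$, and let the top eigenvector be flat on an unknown window of length $\sqrt n$. Perturbing every edge gives a coefficient of order $n^{1/4}$, and so does the bound of [6]. Part 3 gives $\mu=O(1)$, so our coefficient is polylogarithmic.

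## 7 Conclusion

For every adjacency, the worst-case cost of privately finding an eigenspace equals, up to logarithms, the cost of releasing the off-diagonal block of one product with a public frame. The same holds at each eigenspace whose coherence exceeds the cost of a random start. Both rates are attained with noisy sums.

**Limitations.** Our bounds are tight in Frobenius norm. For large $k$ they do not imply the spectral-norm bound of [6]. The lower bound concerns large eigengaps and algorithms that accept all PSD inputs, so special spectra or restricted inputs may allow smaller error. The decentralized form of Algorithm 2 needs the threshold $\theta$. The number of rounds scales with $\lambda_1/g$, compared with $\lambda_k/g$ in [1]. We have not optimized constants or logarithms, and the convex programs may be intractable when $\mathcal C$ is given implicitly.

## A Proofs of Results

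### A.1 Proof of Lemma 3.1

Fix the earlier releases and let $s=f_t(C)$ with $C\in\mathcal C$. The covering inequality implies that $s\in\operatorname{range}\Sigma_t$ and $\|\Sigma_t^{-1/2}s\|\le1$, where the inverse is taken on the range. The Rényi divergence of order $\alpha$ between $\mathcal N(s,\sigma^2\Sigma_t)$ and $\mathcal N(0,\sigma^2\Sigma_t)$ is therefore at most $\alpha/(2\sigma^2)=\alpha\rho/L$. Adaptive composition completes the proof. ∎

### A.2 Proof of Theorem 3.2

We find a hypercube of well-separated updates and apply Assouad's argument, in the spirit of the linear-query lower bounds in [10].

**Choice of updates.** Let $P=UU^\top$, $P^\perp=I-P$ and $S=P^\perp\mathcal CU$. Let $d=\dim\operatorname{span}S\le n^2/4$. For $j=1,\dots,d$, choose $s_j=P^\perp C_jU\in S$ at maximum distance $h_j$ from the span of $s_1,\dots,s_{j-1}$. Then $h_1\ge\dots\ge h_d>0$. Let $f_1,\dots,f_d$ be the associated Gram–Schmidt basis.

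Every $s\in S$ has a projection of norm at most $h_j$ on $\operatorname{span}\{f_l:j\le l<2j\}$. Summing (1) over $j=1,2,4,\dots$ gives $\mu(U)\le\sum_j\sqrt j\,h_j$. There are at most $2\log_2n$ terms, so some $r\le d$ satisfies
$$\sqrt r\,h_r\ge\frac{\mu(U)}{2\log_2n}.$$

Let $t=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. For $x\in\{0,1\}^r$, put $H_x=t\sum_{j\le r}x_jC_j$ and $A_x=g(I+P)+H_x$. Since $\mu(U)\le n\Delta$, we have $\|H_x\|_F\le n^2\Delta/\epsilon\le g/4$. Flipping one bit of $x$ takes $t$ adjacency steps, all through PSD matrices.

**Linearization.** Let $P_x$ be the top-$k$ projector of $A_x$. Expanding the resolvent on the circle of radius $g/2$ about $2g$ gives
$$P_x=P+\frac{P^\perp H_xP+PH_xP^\perp}{g}+R_x,\qquad\|R_x\|_F=O(\|H_x\|_F^2/g^2).$$
From the output $X$, form $Y=gP^\perp XX^\top U$. An off-diagonal block of a symmetric matrix carries at most half of its squared Frobenius norm. Applying this to $XX^\top-P_x$ gives
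$$\|Y-P^\perp H_xU\|_F\le g\operatorname{err}(X)+O\big(n^4\Delta^2/(\epsilon^2g)\big). \tag{3}$$

**Testing.** Draw $x$ uniformly and condition on all bits except $x_j$. The two possible values of $\langle P^\perp H_xU,f_j\rangle$ differ by $th_j$. Guess $x_j$ according to which value is nearer to $\langle Y,f_j\rangle$.

By group privacy, the two laws of $Y$ are $(1,\delta')$-indistinguishable, with $\delta'\le\delta(e-1)/\epsilon<0.172$. The guess is therefore wrong with probability at least $(1-\delta')/(1+e)>0.22$. A wrong guess implies $|\langle Y-P^\perp H_xU,f_j\rangle|\ge th_r/2$.

The expected fraction of wrong guesses exceeds $0.22$. So this fraction is at least $0.1$ with probability at least $0.12/0.9>1/8$, and the same holds for some fixed $x$. On that event,
$$\|Y-P^\perp H_xU\|_F\ge\sqrt{r/10}\cdot\frac{th_r}2\ge\frac{\mu(U)}{26\,\epsilon\log_2n}.$$
The last term of (3) is $O(\mu(U)/(c_0\epsilon n))$. Taking $c_0$ large proves the theorem. ∎

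### A.3 Proof of Theorem 3.3

Privacy follows from Lemma 3.1 with $f_t(A)=A^0X$. We first bound the noise.

**Lemma A.1.** *If $k\le n/2$, every complex $n\times k$ frame $X$ satisfies $\gamma(\mathcal C^0X)\le6\bar\mu_k$.*

*Proof.* Let $U,W$ be real $n\times k$ frames with $U^\top W=0$. The frames $U_\pm=(U\pm W)/\sqrt2$ are orthogonal to each other, so $\gamma(U_-^\top\mathcal CU_+)\le\mu(U_+)\le\bar\mu_k$. The symmetric part of $U_-^\top CU_+$ is $\frac12(U^\top CU-W^\top CW)$.

By (1), $T\mapsto\gamma(T(\mathcal C))$ is a seminorm on linear maps. Averaging over a uniformly random $W$ orthogonal to $U$ shows that
$$B(C)=U^\top CU-\frac{\operatorname{tr}((I-UU^\top)C)}{n-k}I_k\quad\text{satisfies}\quad\gamma(B(\mathcal C))\le2\bar\mu_k.$$
A direct calculation gives $U^\top C^0U=B(C)-\frac{\operatorname{tr}B(C)}nI_k$. The map $B\mapsto B-\frac{\operatorname{tr}B}nI_k$ is a contraction. Also $(I-UU^\top)C^0U=(I-UU^\top)CU$. Hence $\gamma(\mathcal C^0U)\le3\bar\mu_k$.

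Finally, each of $\operatorname{Re}X$ and $\operatorname{Im}X$ is a real frame times a $k\times k$ contraction. Apply (1). ∎

Write $U=U_k$, $P^\perp=I-UU^\top$ and $M=I+A^0/(2\Lambda)$. The eigenvalues $m_1\ge\dots\ge m_n$ of $M$ lie in $[1/2,3/2]$, and $m_k^2-m_{k+1}^2\ge\tau$.

One iteration forms $Y=MX+N$. Given $X$, the noise $N$ is centered. It has the same law as $e^{i\phi}N$, because the law of the pair $(Z,Z')$ is invariant under planar rotations. By Lemma A.1,
$$\mathbb E\|N\|_F^2\le v:=\frac{9L\bar\mu_k^2}{\rho\Lambda^2}+2nk\zeta^2 .$$

Let $\kappa_1,\dots,\kappa_k\in[0,1]$ be the squared singular values of $U^\top X$. Define
$$\Psi=\|P^\perp X\|_F^2=\sum_j(1-\kappa_j),\qquad\Phi=-\log|\det U^\top X|^2=\sum_j\log(1/\kappa_j)\ge\Psi .$$
Subscripts $t$ denote values after $t$ iterations. We will show that $\mathbb E\Psi_L=O(\beta^2+\ell v/\tau)$. This is trivial if $v>k$, so assume $v\le k$.

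**Step 1: drift.** Condition on the current frame $X$. The next potential is $\log\det Y^*Y-\log|\det U^\top Y|^2$.

The map $z\mapsto\det U^\top(MX+zN)$ is a polynomial. So the mean of its log-modulus over $|z|=1$ is at least its log-modulus at $0$. The invariance of $N$ then gives
$$\mathbb E\log|\det U^\top Y|^2\ge\log|\det U^\top MX|^2=\sum_{j\le k}\log m_j^2-\Phi .$$
Concavity of $\log\det$ and $X^*M^2X\succeq I/4$ give
$$\mathbb E\log\det Y^*Y\le\log\det(X^*M^2X+\mathbb EN^*N)\le\log\det X^*M^2X+4v .$$

The matrix $Q=M^2+\tau P^\perp$ has top eigenvalues $m_1^2,\dots,m_k^2$, and $Q\preceq\frac94I$. By concavity and Cauchy interlacing,
$$\log\det X^*M^2X\le\log\det X^*QX-\tau\operatorname{tr}\big((X^*QX)^{-1}X^*P^\perp X\big)\le\sum_{j\le k}\log m_j^2-\tfrac49\tau\Psi .$$
Combining the three bounds, for $t\ge1$,
$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\tfrac49\tau\,\mathbb E\Psi_t+4v. \tag{4}$$
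The next step shows that these expectations are finite.

**Step 2: comparing $\Phi$ with $\Psi$.** For $b\ge1$ and $\kappa\in(0,1]$, we have $\min\{\log(1/\kappa),b\}\le2b(1-\kappa)$. We also have $(\log y)_+\le4y^{1/4}$. Hence
$$\Phi\le2b\Psi+4ke^{-b/4}\kappa_{\min}^{-1/4}.$$
If $X$ is the $Q$ factor of $Y$, then $\kappa_{\min}^{-1/2}\le\|Y\|_2\|(U^\top Y)^{-1}\|_2$.

We bound the inverse as in smoothed analysis [22]. Its norm is at most $\sum_j1/\mathrm{dist}_j$, where $\mathrm{dist}_j$ is the distance from column $j$ of $U^\top Y$ to the complex span of the other columns. Condition on everything except column $j$ of $G$. Then $\mathrm{dist}_j=|a+\zeta z|$, with $a$ fixed and $z$ a standard complex Gaussian. So $\Pr[\mathrm{dist}_j\le x]\le x^2/\zeta^2$, which gives $\mathbb E[1/\mathrm{dist}_j]\le2/\zeta$. By Cauchy–Schwarz,
$$\mathbb E\kappa_{\min}^{-1/4}\le\big((2+\sqrt k)\cdot2k/\zeta\big)^{1/2}.$$
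This is $e^{O(\ell)}$. A suitable $b=\Theta(\ell)$ therefore gives, for all $t\ge1$,
$$\mathbb E\Phi_t\le2b\,\mathbb E\Psi_t+\beta^2. \tag{5}$$

**Step 3: conclusion.** By (4) and (5),
$$\mathbb E\Phi_{t+1}-\beta^2\le\Big(1-\frac{2\tau}{9b}\Big)(\mathbb E\Phi_t-\beta^2)+4v,\qquad\mathbb E\Phi_1-\beta^2\le2bk .$$
For $c_1$ large, it follows that
$$\mathbb E\Psi_L\le\mathbb E\Phi_L\le2\beta^2+18bv/\tau .$$
Substituting $v$, $L$ and $\zeta$ gives $\mathbb E\Psi_L=O(\beta^2+\ell^3\bar\mu_k^2/(\rho g^2))$.

Finally, $\hat X\hat X^\top$ is a nearest real rank-$k$ projector to $\operatorname{Re}(XX^*)$. Thus
$$\|\hat X\hat X^\top-UU^\top\|_F\le2\|XX^*-UU^\top\|_F=2\sqrt{2\Psi_L},$$
so $\operatorname{err}(\hat X)^2\le4\Psi_L$. ∎

### A.4 Proof of Theorem 4.1

We compare Algorithm 2 with a *reference process*. It uses the same initial matrix and the same matrices $G$, but it omits all projections and all terms $Z$. Its iterates are written $\bar X,\bar V,\bar V',\bar W$. They are linear in the Gaussians and decouple in the eigenbasis of $A$.

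We first analyze one eigendirection without noise. There, steps 2 and 3 multiply $V$ by $1+iy-y^2$, where $y=h(\lambda-b_j)$.

**Lemma A.2 (Resonance).** *Let $T\ge1$, $\alpha=1/(4T)$, $|y|\le1/2$ and $z=1+iy-y^2$. Starting from $(x_0,v_0)=(1,0)$, let*
$$x_{t+1}=x_t\cos\alpha-v_t\sin\alpha,\qquad v_{t+1}=z(x_t\sin\alpha+v_t\cos\alpha).$$
*Each step is a contraction of $\mathbb C^2$. Moreover:*

*(a) if $T|y|\le1/4$, then $|x_T|^2\le0.99$;*

*(b) if $y\ne0$, then $|x_T|^2\ge1-(Ty)^{-2}-T^{-1}$.*

*Proof.* We have $|z|^2=1-y^2+y^4\le1$, which gives the contraction. Hence $|x_t|\le1$ and $|v_t|\le t\alpha\le1/4$. It follows that $|x_{t+1}-x_t|\le\alpha^2/2+\alpha/4$, so $\sum_{t<T}|x_{t+1}-x_t|\le3/32$. With $\eta=z\cos\alpha$,
$$v_t=\sin\alpha\sum_{u<t}z\,\eta^{t-1-u}x_u .$$

(a) For $t=T$, each summand differs from $1$ by at most
$$T(|1-z|+1-\cos\alpha)+\tfrac3{32}\le0.28+\tfrac1{32}+\tfrac3{32}<\tfrac12 .$$
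So $|v_T|\ge\frac T2\sin\alpha\ge1/9$, and $|x_T|^2\le1-1/81$.

(b) Summation by parts gives
$$(1-\eta)\sum_{u<t}\eta^{t-1-u}x_u=x_{t-1}-\eta^tx_0+\sum_{u<t-1}\eta^{t-1-u}(x_u-x_{u+1}).$$
The right side has modulus at most $2.1$, and $|1-\eta|\ge|y|\cos\alpha\ge0.96|y|$. So $|v_t|\le3\alpha/|y|$, and $|x_t\sin\alpha+v_t\cos\alpha|\le1/(T|y|)$.

Since $1-|z|^2\le y^2$, each step lowers $|x_t|^2+|v_t|^2$ by at most $1/T^2$. Also $|v_T|^2\le(Ty)^{-2}$. The claim follows. ∎

The next lemma shows that the projections do not amplify the distance to the reference process.

**Lemma A.3 (Stability).** *Consider steps 2 and 3 of one repetition, and suppose $\bar V',\bar W\in K$. Let $e=V-\bar V$, $e'=V'-\bar V'$ and $e''=W-\bar W$. Let $Z_1,Z_2$ be the terms $ih\sigma Z$ from the two products. Then*
$$\|e''\|_F^2\le\|e\|_F^2+2\|Z_2-Z_1\|_F^2+2\langle Z_2,e'\rangle .$$

*Proof.* Let $J=ih(A-b_jI)$. Then $\|J\|_2\le1/2$, and $\langle JE,E\rangle=0$ for every $E$. The terms $G$ cancel between the two processes, so
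$$e'=\Pi_{3K-\bar V'}(e+Je+Z_1),\qquad e''=\Pi_{K-\bar W}(e+Je'+Z_2).$$
We have $0\in K-\bar W$. We also have $e''\in3K-\bar V'$, because $W-\bar W+\bar V'\in3K$. Put $u=e'-e$ and $v=e''-e'$. The optimality conditions of the projections, tested at these two points, give
$$\|e''\|_F^2\le\langle e+Je'+Z_2,e''\rangle,\qquad\langle Je+Z_1,v\rangle\le\langle u,v\rangle .$$
Using these in turn, together with $\langle Je',e'\rangle=0$,
$$\begin{aligned}\|e''\|_F^2&\le\|e\|_F^2-\|u+v\|_F^2+2\langle Je'+Z_2,v\rangle+2\langle Z_2,e'\rangle\\&\le\|e\|_F^2-\|u\|_F^2-\|v\|_F^2+2\langle Ju+Z_2-Z_1,v\rangle+2\langle Z_2,e'\rangle\\&\le\|e\|_F^2-\|u\|_F^2+\|Ju+Z_2-Z_1\|_F^2+2\langle Z_2,e'\rangle .\end{aligned}$$
Since $2\|Ju\|_F^2\le\|u\|_F^2$, the lemma follows. ∎

**Step 1: number of products and privacy.** Let $\chi_j=d_{j+1}-d_j$, so that $3d_j/j\le\chi_j\le7d_j/j$. Every index that is used has $d_j\le\theta+g\le\Lambda$. Hence $h\chi_j\le7/D^2$, and
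$$\frac1{8h\chi_j}\le T_j\le\frac1{4h\chi_j},\qquad\sum_j\chi_j\le2\Lambda .$$
The number of products is
$$2m\sum_jT_j\le\frac{mD^3}{6hg}\sum_{j\ge D}j^{-2}\le\frac{mD^2}{hg}=L .$$
On every input, each query lies in $3K$. Its witness $\Sigma$ therefore makes $\Sigma+9r_a^2I$ a cover of the possible changes. Lemma 3.1 gives privacy.

**Step 2: one noiseless sweep.** Suppose $\lambda\in[0,\theta]$. Then $\theta+g-\lambda\in[d_j,d_{j+1})$ for some index $j$ that is used. For this index, $T_jh|\lambda-b_j|\le1/4$. By Lemma A.2(a), a sweep multiplies the squared modulus of this component by at most $0.99$.

Suppose instead that $\lambda\ge\theta+g$. Then $T_jh(\lambda-b_j)\ge d_j/(8\chi_j)\ge j/56$ for every $j$. By Lemma A.2(b), a sweep multiplies the squared modulus by at least
$$1-\sum_{j\ge D}(56/j)^2-8h\sum_j\chi_j\ge1-6300/D .$$
The $m$ sweeps together multiply it by at least $1/2$.

**Step 3: law of the reference process.** In the eigenbasis of $A$, each reference matrix has independent, centered, circularly symmetric Gaussian entries. Their laws depend only on the row. By the *variance* of a row we mean that of the real part of one entry. Initially it is $1$.

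Each product in sweep $a$ injects variance $9h^2\sigma^2r_a^2=\xi\omega_a/L$, where
$$\xi=\frac{288\,m\,(Lh)^2w_q^2}{\rho}=\Theta\!\left(\frac{m^7w_q^2}{\rho g^2}\right).$$
Suppose $\xi>0.005$. Since $\hat\mu\ge\sqrt q\,w_q$, the claimed bound is then $\Omega(\sqrt q)$ and holds trivially. So assume $\xi\le0.005$.

The noiseless steps are contractions on the pair $(\bar X,\bar W)$, and so is resetting $\bar W$ to zero. The noise from the two products enters $\bar W$ with coefficients of modulus $|y|\le1$ and $1$. So noise adds at most $0.005\,\omega_a$ to the total variance of the pair during sweep $a$, and at most $0.005$ over the whole run. Passing from $\bar V$ to $\bar V'$ multiplies the variance by $1+y^2\le5/4$ and adds the noise of one product. With Step 2, we obtain:

- Rows $i>q$ of $\bar X$ have variance at most $\omega_a$ after $a$ sweeps, by induction on $a$. During sweep $a$, these rows have variance at most $2\omega_a$ in every reference matrix.
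- Rows $i\le q$ always have variance at most $2$.
- Rows $i\le k$ of the final $\bar X$ have variance at least $1/2$.

Thus each reference matrix in sweep $a$, viewed in $\mathbb R^{n\times2p}$, has the form $V_1+V_2$ with
$$V_1=U_qBG_1,\qquad V_2\overset{d}{=}\sqrt{2\omega_a}\,RG_2 .$$
Here $B$ is a deterministic diagonal matrix with $\|B\|_2\le\sqrt2$, and $R$ is a deterministic contraction. The matrices $G_1\in\mathbb R^{q\times2p}$ and $G_2\in\mathbb R^{n\times2p}$ are standard Gaussian.

**Step 4: the reference process stays in $K$.** We may assume $m\ge100$. By (G2), the singular values of $G_1$ lie in $[\sqrt p,2\sqrt p]$, except with probability $2e^{-m/25}$. In that case (1) and (2) give
$$\gamma(\mathcal CV_1)\le2\sqrt{2p}\,\hat\mu\le\nu/2 .$$

Let $F(G)=\max_{C\in\mathcal C}\|CG\|_F$. Splitting the $2p$ columns into $2m$ blocks of $q$ gives $\mathbb EF(G_2)\le\sqrt{2m}\,w_q$. In law, $G_2$ equals $RG_2$ plus an independent centered Gaussian. So Jensen's inequality gives $\mathbb EF(RG_2)\le\mathbb EF(G_2)$.

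The function $G\mapsto F(RG)$ is $\Delta$-Lipschitz, and $\Delta\le w_q$. By (G1), except with probability $e^{-m}$,
$$F(V_2)\le\sqrt{2\omega_a}\cdot2\sqrt{2m}\,w_q=r_a/2 .$$
When both bounds hold, twice an optimal cover of $\mathcal CV_1$ is a witness for $V_1+V_2\in K(\nu,r_a)$.

Let $\mathcal E$ be the event that every $\bar V,\bar V',\bar W$ lies in its set $K$, and that the matrix $G_1$ of the final $\bar X$ has least singular value at least $\sqrt p$. For $c_2$ large, a union bound gives
$$\Pr[\mathcal E^c]\le O(L)\,e^{-m/25}\le\beta^2/n .$$

**Step 5: distance between the two processes.** The event $\mathcal E$ depends only on the initial matrix and the matrices $G$. Condition on these, and suppose $\mathcal E$ holds. Given the past, each $Z$ is still centered and has $\mathbb E\|Z\|_F^2\le9\nu^2$.

Consider $\|X-\bar X\|_F^2+\|W-\bar W\|_F^2$, which is initially zero. Resetting $W$ does not increase it. The rotation in step 1 preserves it. The projection in step 1 does not increase it, because $\bar V\in K$. By Lemma A.3, steps 2 and 3 increase its expectation by at most $2\mathbb E\|Z_1\|_F^2+2\mathbb E\|Z_2\|_F^2$, since the terms linear in $Z_2$ have mean zero. At the end of the run,
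$$\mathbb E\big[\|X-\bar X\|_F^2\,\mathbf 1_{\mathcal E}\big]\le18Lh^2\sigma^2\nu^2=O\!\left(\frac{p\,m^6\hat\mu^2}{\rho g^2}\right).$$

**Step 6: the output.** Write the final iterate as $X=U_qBG_1+E$. Here $E$ is the sum of $X-\bar X$ and the component of $\bar X$ orthogonal to $U_q$. The latter has expected squared norm at most $2np\,\omega_m\le p\beta^2$.

By the Eckart–Young theorem, $\|(I-\hat X\hat X^\top)X\|_F\le\|E\|_F$. Hence
$$\|(I-\hat X\hat X^\top)U_qBG_1\|_F\le2\|E\|_F .$$
The first $k$ diagonal entries of $B$ are at least $1/\sqrt2$. So on $\mathcal E$, the left side is at least $\sqrt{p/2}\,\operatorname{err}(\hat X)$. Outside $\mathcal E$ we use $\operatorname{err}(\hat X)^2\le k$. Altogether,
$$\mathbb E\operatorname{err}(\hat X)^2=O\big(m^6\hat\mu^2/(\rho g^2)+\beta^2\big),$$
which implies the stated bound. ∎

### A.5 Proof of Corollary 4.2

If $\bar\mu_k\le\sqrt k\,w_k$, use Theorem 3.3 and Markov's inequality. Otherwise we use Lepski's method [23].

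By (1), $\mu(U_k)\le\sqrt{nk}\,\Delta\le\sqrt n\,w_k$. Let $I=\lceil\log_2(1+\sqrt n)\rceil$, and let $\hat\mu_i=2^i\sqrt k\,w_k$ for $0\le i\le I$. Let $i^*$ be the first index with $\hat\mu_i\ge\mu(U_k)+\sqrt k\,w_k$. This index exists, and $\hat\mu_{i^*}\le2(\mu(U_k)+\sqrt k\,w_k)$.

Run Algorithm 2 in parallel for all $i$, each time with budget $\rho/(I+1)$ and tolerance $\beta/n$. Call the outputs $\hat X_i$. By Theorem 4.1, Markov's inequality and a union bound, with probability at least $0.9$ every $i\ge i^*$ satisfies
$$\operatorname{err}(\hat X_i)\le\eta_i:=c_3\Big(\frac{\ell^{9/2}\hat\mu_i}{\sqrt\rho\,g}+\beta\Big),$$
where $c_3$ is an absolute constant.

Output $\hat X_i$ for the least $i$ such that $\hat X_i$ is within subspace distance $2\eta_j$ of $\hat X_j$ for all $j\ge i$. On the event above, $i^*$ passes this test. The output is therefore within $2\eta_{i^*}$ of $\hat X_{i^*}$, and its error is at most $3\eta_{i^*}$. ∎

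### A.6 Proof of Proposition 5.2

Let $\mathbb P_i$ be the law of the transcript on input $ge_ie_i^\top$, and let $\mathbb P_0$ be its law on input $0$. For every diagonal sign matrix $C$, the vector $f_t(C)$ lies in the range of $\Sigma_t$, and $\|\Sigma_t^{-1/2}f_t(C)\|^2\le1$. Averaging over uniform signs gives
$$\sum_i\|\Sigma_t^{-1/2}f_t(e_ie_i^\top)\|^2\le1 .$$
By the chain rule,
$$\sum_i\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac{Lg^2}{2\sigma^2}=\rho g^2\le\frac n8 .$$
By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_i$ is at most $1/4$.

For the output unit vector $x$, the events $\{x_i^2>1/2\}$ are disjoint. So some $i$ has $\mathbb P_i[x_i^2>1/2]\le1/n+1/4\le3/4$. On that input the squared error is $1-x_i^2$, which proves the claim. ∎

### A.7 Proof of Proposition 6.1

**Part 1.** By convexity, it suffices to consider the $N$ elements. Each function $G\mapsto\|CG\|_F$ is $\Delta$-Lipschitz and has mean at most $\sqrt k\Delta$. Apply (G1) with a union bound, and integrate the tail.

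**Part 2.** The bound on $w_k$ follows from $\|CG\|_F\le\max_j\|G_{j:}\|_2$ [1] and (G1).

For the upper bound on $\mu(U)$, label the rows $u_1,\dots,u_n$ of $U$ in order of decreasing norm. The matrix $S=\sum_{j\le k}u_ju_j^\top+\pi_kI_k$ covers all rows, and $\operatorname{tr}S\le2(\pi_1+\dots+\pi_k)$. For $Y$ with rows $y_i$ and $C\in\mathcal C_{\rm row}$,
$$|\langle CU,Y\rangle|\le\sum_i\|C_{i:}\|_1\sqrt{y_i^\top Sy_i}\le\Big(\sum_iy_i^\top Sy_i\Big)^{1/2}.$$
So $I_n\otimes S$ covers $\mathcal C_{\rm row}U$, and $\mu(U)^2\le n\operatorname{tr}S$.

For the lower bound, note that $\mathcal C_{\rm row}$ contains the standard orthonormal basis $(C_a)$ of the symmetric matrices. This basis has $n(n+1)/2$ elements. Put $s_a=(I-UU^\top)C_aU$, and work in the space $\{Y:U^\top Y=0\}$ of dimension $d=k(n-k)$. On this space,
$$\sum_a\langle s_a,Y\rangle^2=\big\|\tfrac12(YU^\top+UY^\top)\big\|_F^2=\tfrac12\|Y\|_F^2 .$$
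Any cover $\Sigma$ on this space is therefore invertible, and it satisfies $\langle s_a,\Sigma^{-1}s_a\rangle\le1$. Summing over $a$ gives $\operatorname{tr}\Sigma^{-1}\le n(n+1)$. By Cauchy–Schwarz,
$$\operatorname{tr}\Sigma\ge\frac{d^2}{n(n+1)}\ge\frac{k^2}9 .$$

**Part 3.** The bound on $w_1$ follows from part 1. For an edge $ij$,
$$(u_jy_i+u_iy_j)^2\le2\sum_ly_l^2\max_{l':\,ll'\in E}u_{l'}^2 ,$$
where an empty maximum is $0$. This gives a diagonal cover of $\mathcal Cu$ with the stated trace. ∎
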